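\documentclass[twocolumn]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\xv}{{\bf x}}
\newcommand{\sv}{{\bf s}}
\newtheorem{theorem}{Theorem}

\title{A short proof of the bit-rate bound for Golomb run-length\\
coding of i.i.d.\ sequences with unknown distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the bit-rate bound of Woldemariam, Liu
and Scaglione for their Golomb run-length code on i.i.d.\ sources with a finite
alphabet. The original proof minimizes a bound over the Golomb parameter and
must then account for rounding. We use instead the fact that a zero remainder
always receives a short codeword. This saving absorbs the rounding error, and
the bound, with the same constant $2.914$, follows by substitution. In terms of
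empirical frequencies, it holds for every input of every length. We also show
that the prescribed parameter is the rounded real minimizer of the original
bound, and that it need not be the best integer.
\end{abstract}

\noindent\textbf{\textit{Index Terms}}--- Lossless compression, Golomb codes,
run-length coding, bit analysis

\section{Introduction}
Distributed learning systems exchange long quantized vectors whose statistics
are not available in advance. They need lossless codes that are cheap to run and
that come with a guarantee on length. Woldemariam, Liu and Scaglione \cite{wls}
designed such a code, which has since been used in decentralized learning
\cite{campbell}. It sends the symbol counts and then locates each symbol by
Golomb-coded run-lengths (RLs). Their main result \cite[Theorem~1]{wls} bounds
the asymptotic cost of locating one symbol when the input is independent and
identically distributed (i.i.d.).

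Golomb introduced his codes for geometric RLs \cite{golomb}, and Gallager and
Van Voorhis determined the best parameter for every geometric law \cite{gvv}.
Kiely studied how to choose a power-of-two parameter from the mean
\cite{kiely}. Worst-case bounds that charge all unary parts to the total length
of the vector go back at least to Elias \cite{elias74}; see
\cite[Section~4]{vigna} for a short account and \cite{moffat,wmb} for similar
bounds on inverted lists.

However, Elias's argument splits each integer at a power of two, whereas the
parameter in \cite{wls} is a real number rounded to the nearest integer. The
only proof we know for this code is the original one. It differentiates an upper
bound, estimates that bound at the ceiling of the stationary point, and passes
to the nearest integer by asserting that this integer is the best one.

In this paper, we prove the bound without these three steps. We keep from
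\cite{wls} the count of the runs and the appeal to the law of large numbers. The
only other ingredient is a one-line estimate of a codeword length, read off from
the standard definition of the Golomb code. Our contribution is to notice that
this estimate pays for the rounding. The theorem in \cite{wls} also calls the
rounded parameter optimal. We prove this in the sense that the value being
rounded is the unique real minimizer of their bound. Exact optimality among
integers is false, as an example in Section~\ref{sec:num} shows.

\section{Problem Formulation}
Let $\xv=[x_1,\dots,x_N]$ have entries in an alphabet of size $L\ge 2$. Write
its symbol counts in decreasing order as $t_0\ge\dots\ge t_{L-1}$, and label the
symbols accordingly, breaking ties by a fixed rule. In the asymptotic
statements, the entries are i.i.d.\ with a probability mass function (PMF) $f$
whose sorted values are $f_0\ge\dots\ge f_{L-1}$. For $1\le\ell\le L-1$, put
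\begin{align*}
N_\ell=N-\sum_{m=1}^{\ell-1}t_m,\qquad F_\ell=1-\sum_{m=1}^{\ell-1}f_m .
\end{align*}
We write $[y]$ for an integer nearest to $y$. Our goal is to bound the number
$B_\ell$ of bits that the following encoder spends on the positions of symbol
$\ell$.

\section{Coding Method}
We recall the encoder $\mathcal{E}$ of \cite{wls}.

\noindent\textbf{Type encoding}. The counts are sent in the original order of
the alphabet with the Elias omega code \cite{elias75}, shifted by one to allow
zeros. This takes $\mathcal{O}(L\log N)$ bits.

\noindent\textbf{RL representation of the support vectors}. For
$\ell=1,\dots,L-1$, delete the symbols $1,\dots,\ell-1$ from $\xv$, and mark the
occurrences of $\ell$ in what remains. This gives a binary vector $\sv_\ell$
with $t_\ell$ ones and $N_\ell-t_\ell$ zeros. Each one is described by the
length of the run of zeros just before it. There are thus $t_\ell$ RLs, with sum
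at most $N_\ell-t_\ell$. Symbol $0$ fills the positions left at the end.

If $t_\ell=0$, nothing is sent and $B_\ell=0$. Otherwise the average RL is at
most
\begin{align}\label{eq:mu}
\mu_\ell=\frac{N_\ell}{t_\ell}-1 .
\end{align}

\noindent\textbf{Support encoding}. Let $M\ge1$ be an integer and
$k=\lfloor\log_2M\rfloor$. The Golomb code with parameter $M$ encodes an integer
$r\ge0$ in two parts. The quotient takes $\lfloor r/M\rfloor+1$ bits in unary.
The remainder $r\bmod M$ takes $k$ bits if it is less than $2^{k+1}-M$, and
$k+1$ bits otherwise (truncated binary). In particular, \emph{a zero remainder
takes $k$ bits}.

The RLs of $\sv_\ell$ are encoded with $M=M_\ell=[\mu_\ell\ln2]$.\footnote{The
sum $\sum_{m\le\ell}t_m$ in \cite[Algorithm~1]{wls} is taken from $m=1$, as in
\cite[Theorem~1]{wls}. Including $m=0$ would give $M_{L-1}=0$.} Symbol $0$ is
never deleted, so $\mu_\ell\ge t_0/t_\ell\ge1$, and hence $M_\ell\ge1$.

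\section{Asymptotic Analysis}\label{sec:asy}
In this section, we bound $B_\ell$ for each input and then let $N\to\infty$.

\noindent\textbf{Bit analysis}. For $f_\ell>0$, the bound minimized in
\cite{wls} and the value rounded there are
\begin{align*}
g(M)&=\frac{F_\ell-f_\ell}{M}+f_\ell(\log_2M+2),\\
a_\ell&=(\ln2)\,\frac{F_\ell-f_\ell}{f_\ell}.
\end{align*}
Parts (b) and (c) of the next theorem are \cite[Theorem~1]{wls}, with
optimality understood as in the introduction. Part (a) is a finite-length form.
A term $u\log_2(v/u)$ is read as zero when $u=0$.

\begin{theorem}\label{thm}
Let $1\le\ell\le L-1$.

\noindent(a) For every input $\xv$,
\begin{align}\label{eq:finite}
B_\ell\le t_\ell\left(\log_2\frac{N_\ell}{t_\ell}+2.914\right).
\end{align}

\noindent(b) If the entries are i.i.d.\ with a fixed PMF $f$, then almost surely
\begin{align}\label{eq:rate}
\limsup_{N\to\infty}\frac{B_\ell}{N}
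\le f_\ell\left(\log_2\frac{F_\ell}{f_\ell}+2.914\right).
\end{align}

\noindent(c) If moreover $f_\ell>0$, then \eqref{eq:rate} also holds with the
parameter $[a_\ell]$ in place of $M_\ell$, and $a_\ell$ is the unique minimizer
of $g$ over real $M>0$.
\end{theorem}

\begin{proof}
(a) Assume $t_\ell>0$. The remainder of $r$ can take an extra bit only when $M$
does not divide $r$, that is, when $\lceil r/M\rceil=\lfloor r/M\rfloor+1$.
Since $\lceil r/M\rceil\le(r+M-1)/M$, the codeword of $r$ has length at most
\begin{align}\label{eq:word}
\left\lceil\frac rM\right\rceil+1+k\ \le\ \frac{r-1}{M}+\log_2M+2 .
\end{align}
Because $1/2<\ln2$, the parameter $M=M_\ell$ satisfies
\begin{align}\label{eq:window}
(\mu_\ell-1)\ln2\ \le\ M\ \le\ (\mu_\ell+1)\ln2 .
\end{align}
Averaging \eqref{eq:word} over the RLs and substituting \eqref{eq:window} gives
\begin{align*}
\frac{B_\ell}{t_\ell}
&\le\frac{\mu_\ell-1}{M}+\log_2M+2\\
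&\le\frac1{\ln2}+\log_2\bigl((\mu_\ell+1)\ln2\bigr)+2\\
&\overset{\eqref{eq:mu}}{=}\log_2\frac{N_\ell}{t_\ell}+2.9139\ldots
\end{align*}

(b) Sorting is continuous, so the strong law of large numbers gives
$t_\ell/N\to f_\ell$ and $N_\ell/N\to F_\ell\ge f_0>0$ almost surely. Divide
\eqref{eq:finite} by $N$ and take the limit.

(c) We have $a_\ell\ge\ln2$, and $\mu_\ell\ln2\to a_\ell$ almost surely. Hence
$[a_\ell]$ is a positive integer that satisfies \eqref{eq:window} for all large
$N$, which is all that was used about $M$. Finally, with $y=a_\ell/M$,
\begin{align*}
g(M)-g(a_\ell)=\frac{f_\ell}{\ln2}\,(y-1-\ln y)\ge0,
\end{align*}
with equality only for $y=1$.
\end{proof}

For fixed $f$, the types cost $o(N)$ bits. Summing \eqref{eq:rate} over $\ell$
therefore recovers the overall bound of \cite{wls}: almost surely,
\begin{align*}
\limsup_{N\to\infty}\frac{|\mathcal{E}(\xv)|}{N}
\le{}&H(f)+2.914(1-f_0)\\
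&+f_0\log_2f_0+\sum_{\ell=1}^{L-1}f_\ell\log_2F_\ell,
\end{align*}
where $H(f)$ is the entropy in bits.

\noindent\textbf{Growing alphabets}. Part (a) also covers the regime $L=o(N)$,
in which $f$ may depend on $N$. Let $D=\sum_m|t_m/N-f_m|$. Sorting two vectors
does not increase their $L^1$ distance, and the empirical frequency of a symbol
of probability $f_m$ has variance at most $f_m/N$. Thus
\begin{align*}
\mathbb{E}D\le\sum_{m=0}^{L-1}\sqrt{f_m/N}\le\sqrt{L/N}\to0 .
\end{align*}
Each coordinate of $(t_\ell/N,N_\ell/N)$ is within $D$ of the corresponding
coordinate of $(f_\ell,F_\ell)$, and $u(\log_2(v/u)+2.914)$ is uniformly
continuous on $0\le u\le v\le1$. So, with the parameters $M_\ell$, the ratio
$B_\ell/N$ is at most the right side of \eqref{eq:rate} plus a term that does
not depend on $\ell$ and tends to zero in probability.

\section{Numerical Results}\label{sec:num}
We close with two direct calculations. Neither is needed for
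Theorem~\ref{thm}.

The first shows why the term $r-1$ in \eqref{eq:word} shortens the proof. The
estimate in \cite{wls} has $r$ in its place. Substitution would then require an
integer between $\mu_\ell\ln2$ and $(\mu_\ell+1)\ln2$, and there may be none:
for $\mu_\ell=3$, these numbers are about $2.08$ and $2.77$. One must then weigh
the loss in one term of $g$ against the gain in the other. The interval
\eqref{eq:window} is twice as long and is centered at $\mu_\ell\ln2$. Its length
is $2\ln2>1$, so it always contains the nearest integer.

The second shows that part (c) cannot be strengthened to optimality among
integers. Take $L=2$ and $f=(0.68,0.32)$. Then $a_1=1.47\ldots$ and $[a_1]=1$,
but
\begin{align*}
g(1)=1.32>1.30=g(2).
\end{align*}
The same happens for the actual code length. With $M=1$, a run of length $r$
costs $r+1$ bits. Then $B_1$ is the position of the last one in $\sv_1$, and
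$B_1/N\to1$ almost surely. With $M=2$, the run costs at most $r/2+2$ bits, so
$\limsup B_1/N\le0.34+0.64=0.98$. In particular, an upper bound on the integer
minimum of $g$, as obtained in \cite{wls}, does not by itself bound
$g([a_\ell])$. The proof in Section~\ref{sec:asy} avoids this step by treating
the rounded parameter directly.

\section{Conclusion}
We proved the bit-rate bound of \cite{wls} from one estimate of a Golomb
codeword and one substitution. The resulting inequality holds for every input,
and the law of large numbers turns it into the asymptotic bound for i.i.d.\
sources. No optimality property of the parameter is needed, since every positive
integer within $\ln2$ of $\mu_\ell\ln2$ gives the same guarantee.

\end{document}
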